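\documentclass[12pt,onecolumn]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{\LARGE\bf Which Value Functions Leave a Single Nash Equilibrium? Sharp Conditions on Gains in a Prospect-Theoretic Coordination Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subjective risk perception can reduce a continuum of Nash equilibria to one point. Krishnan, Le Cadre and Bu\v si\'c proved this for an aggregative coordination game whose players are symmetric, pay a common price and share an exponential value function. We ask which other preferences have the same effect. We consider prices at which the risk-neutral game has its hyperplane of equilibria, and the region of profiles where outcomes, and their riskless parts, are gains. To each value function with nondecreasing relative risk aversion we attach an index in $[0,1]$. For heterogeneous players, the region contains at most one equilibrium if the indices sum to at most one. The constant one is optimal, and the assumption on relative risk aversion is necessary. Consequently, a value function guarantees this uniqueness for every number of players if and only if it satisfies Arrow's two hypotheses on risk aversion. Without the restriction to gains, exponentials are the only smooth value functions with positive absolute risk aversion that always give uniqueness. We also prove that, under Arrow's hypotheses and at the same prices, gradient play converges globally on compact strategy sets inside the gain region.
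\end{abstract}

\section{Introduction}

A coordinator who steers a population through prices needs to know how the population will respond. In a coordination game this is often impossible to say, because the players agree on a total but are indifferent to how it is divided. Prospect theory (PT) \cite{KT79,TK92} passes outcomes through a nonlinear value function, and this can break the indifference.

Krishnan, Le Cadre and Bu\v si\'c \cite{KLB25} studied the effect in an aggregative game motivated by electricity markets. When players maximize expected outcomes, which they call the expected utility (EUT) game, the equilibria fill a hyperplane. Their Theorem~5 states that exactly one equilibrium remains if the players are symmetric, pay the same price, and all use the value function $1-e^{-\lambda z}$. For a logarithmic--linear value function their simulations show several equilibria. They leave open a general description of the equilibria, and the global convergence of gradient play.

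The exponential case is special because the common term in the outcome factors out of the utility. For other value functions, a player's action changes the wealth of all the others, and with it their attitude to risk. We determine how much of this feedback is compatible with uniqueness.

\textit{Literature Review}:
The later papers \cite{KLB26,KMLB26} prove global convergence of learning schemes, and \cite{KLB26} obtains uniqueness after regularization. Both apply the value function only to the individual part of the outcome. This gives a weighted potential game and removes the feedback just described. Sufficient conditions for uniqueness in games with risk measures appear in \cite{WSZJ24,TX26}, and \cite{HGS16} proves uniqueness in a common-pool game with power value functions. The closest analogues of our results concern rent-seeking contests. There the equilibrium is unique under constant \cite{CH03} or nonincreasing \cite{Y09} absolute risk aversion, while general risk aversion can produce asymmetric equilibria in a symmetric contest \cite{CH12}. These results concern different payoffs. In the present game, nonincreasing absolute risk aversion is not sufficient, and for a fixed number of players it is not necessary. We borrow the standard device of studying each player's first order condition at a fixed aggregate; see \cite{CH05}.

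\textit{Our Contributions}:
We call prices \emph{aligned} if the EUT game has its hyperplane of equilibria; Definition~\ref{def:aligned} extends this to probability weighting. The \emph{gain region} consists of the profiles at which all outcomes and their riskless parts are positive. Each strategy set is an interval containing the player's target.
\begin{enumerate}
\item We define an index $\rho(v)\in[0,1]$ for value functions with nondecreasing relative risk aversion. At aligned prices, the gain region contains at most one equilibrium if $\sum_i\rho(v_i)\le1$ (Theorem~\ref{thm:main}). The players may differ in their parameters, value functions, probability weights and constraints. This contains \cite[Theorem 5]{KLB25}.
\item The assumption on relative risk aversion is necessary, and the constant $1$ is optimal for every $N\ge2$ (Theorem~\ref{thm:sharp}). Thus uniqueness on gains at aligned prices, for all $N$, is equivalent to Arrow's hypotheses (Corollary~\ref{cor:char}). Only constant absolute risk aversion survives if the restriction to gains is dropped (Corollary~\ref{cor:char}), or if alignment is dropped and $N\ge3$ (Proposition~\ref{prop:prices}).
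\item Under Arrow's hypotheses, at aligned prices and without probability weighting, projected gradient play converges from every initial point of a compact strategy set contained in the gain region (Theorem~\ref{thm:conv}).
\end{enumerate}

\textit{Notation}:
We write $\E_q$ for expectation under $q$, $\mathrm{proj}_C$ for projection onto an interval $C$, and $[t]_+=\max(t,0)$. The subscripts in $m_W$ and $m_t$ denote partial derivatives.

\section{Overview of Prospect Theory}

Let a prospect have outcomes $Z_1\ge\dots\ge Z_M$ with probabilities $q_1,\dots,q_M$. Its value is
\begin{align}\label{eq:PT}
\sum_{k=1}^M\big[\pi(q_1+\dots+q_k)-\pi(q_1+\dots+q_{k-1})\big]\,v(Z_k).
\end{align}
The weighting function $\pi$ is strictly increasing, with $\pi(0)=0$ and $\pi(1)=1$. Positive outcomes are called gains.

In this paper a \emph{value function} is a nondecreasing map $v:\R\to[-\infty,\infty)$ which is finite and $C^2$ on $(0,\infty)$, with $v'>0>v''$ there. Unless we say otherwise, its shape on losses is arbitrary, so S-shaped functions are allowed. Its absolute and relative risk aversion \cite{A71,P64} are
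$$A(z)=-\frac{v''(z)}{v'(z)},\qquad R(z)=zA(z),\qquad z>0.$$
We say that $v$ is DARA if $A$ is nonincreasing, and IRRA if $R$ is nondecreasing. Together, these are the two hypotheses of Arrow \cite{A71}, in their weak form.

\begin{defn}
The index $\rho(v)$ of an IRRA value function $v$ is the least $\rho\ge0$ such that
\begin{align}\label{eq:index}
u\,\big(A(u)-A(z)\big)\le\rho\,\big(R(u)-R(z)\big)\qquad\text{for all }0<z<u.
\end{align}
\end{defn}

Since $uA(z)\ge zA(z)$, the inequality holds for $\rho=1$. Hence $\rho(v)\in[0,1]$, and $\rho(v)=0$ exactly when $v$ is also DARA.

For $\lambda>0$, let $v_\lambda$ be a value function whose derivative on gains is $(v')^\lambda$. Its absolute risk aversion is $\lambda A$, so it has the same index as $v$. This generalizes the parameter $\lambda$ of the exponential family.

\begin{exmp}\label{ex:index}
The functions $1-e^{-\lambda z}$, $\log(1+z)$ and $z^\beta$ with $0<\beta<1$ are IRRA with index $0$. For $0\le\eta<1$, let
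\begin{align}\label{eq:family}
v'(z)=(1+z)^{\lambda\eta}e^{-\lambda z},\qquad\text{so that}\qquad A(z)=\lambda\Big(1-\frac{\eta}{1+z}\Big).
\end{align}
This function is IRRA, and
$$\frac{u(A(u)-A(z))}{R(u)-R(z)}=\frac{\eta u}{(1+z)(1+u)-\eta}\le\eta .$$
Letting $z\to0$ and $u\to\infty$ gives $\rho(v)=\eta$.
\end{exmp}

\section{Game Theoretic Framework}

We use the model of \cite{KLB25}. A coordinator fixes a price vector $\p$. Each player $i=1,\dots,N$ then chooses $x_i$ in a closed interval $\mathcal X_i$, which we assume contains her target $y_i$. She receives the outcome
$$J_i=-a_i\Big(\frac1N\sum_{j=1}^N(x_j-y_j)\Big)^2+b_i-p_ix_i-(y_i-x_i)\xi,\qquad a_i>0.$$
The random variable $\xi$ takes values in $\Xi=\{\xi_1<\dots<\xi_M\}$, where $M\ge2$, with positive probabilities $q_1,\dots,q_M$ and mean $\overline\xi$.

We describe strategies by the deviations $d_i=x_i-y_i$. These range over intervals $\cD_i\ni0$, with product $\cD$. Put
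$$S=\sum_jd_j,\qquad \alpha_i=\frac{2a_i}{N^2},\qquad w_i=b_i-p_iy_i,\qquad W_i(s)=w_i-\frac{\alpha_i}{2}s^2 .$$
Then
\begin{align}\label{eq:outcome}
J_i(\dd,\xi)=W_i(S)+d_i(\xi-p_i).
\end{align}
We call $W_i(S)$ the riskless part of the outcome, and treat $\alpha_i>0$ and $w_i\in\R$ as the parameters of the player.

\subsection{The EUT Game Model}
In the EUT game, player $i$ maximizes $\overline J_i(\dd)=W_i(S)+d_i(\overline\xi-p_i)$.

\subsection{The PT Game Model}
In the PT game, player $i$ evaluates \eqref{eq:outcome} by \eqref{eq:PT}, using her own $v_i$ and $\pi_i$. The ranking of her outcomes depends only on the sign of $d_i$. Hence there are two distributions $q_i^+$ and $q_i^-$ on $\Xi$, both of full support, such that her utility is
$$\widetilde J_i(\dd)=\begin{cases}\E_{q_i^+}[v_i(J_i(\dd,\xi))],&d_i\ge0,\\ \E_{q_i^-}[v_i(J_i(\dd,\xi))],&d_i\le0.\end{cases}$$
Let $\xi_i^\pm$ be the mean of $q_i^\pm$. The game is \emph{unweighted} if every $\pi_i$ is the identity, so that $q_i^\pm=q$. This is the case analyzed in \cite{KLB25}.

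\begin{defn}
A profile $\dd\in\cD$ is a Nash equilibrium of the PT game if each $d_i$ maximizes $\widetilde J_i(\cdot,\dd_{-i})$ over $\cD_i$. The gain region is the open set
$$\cH=\{\dd\in\R^N: J_i(\dd,\xi)>0\text{ for all } i\text{ and all }\xi\in\Xi\cup\{p_i\}\}.$$
\end{defn}

The condition at $\xi=p_i$ says that $W_i(S)>0$. It follows from the other conditions whenever $\xi_1\le p_i\le\xi_M$.

\section{The EUT Game: Structure and Aligned Prices}

\begin{defn}\label{def:aligned}
The prices are aligned if there is $\sigma\in\R$ such that
\begin{align}\label{eq:aligned}
\xi_i^+\le p_i+\alpha_i\sigma\le\xi_i^-,\qquad i=1,\dots,N.
\end{align}
We then fix such a $\sigma$, and let $\cT$ be the simplex spanned by $0$ and by $\sigma$ times the $N$ unit vectors.
\end{defn}

Part (a) of the next lemma restates \cite[Lemma 1]{KLB25}.

\begin{lem}\label{lem:aligned}
\begin{enumerate}[(a)]
\item In an unweighted game, the prices are aligned if and only if $(p_i-\overline\xi)/a_i$ does not depend on $i$. Every $\dd\in\cD$ with $S=\sigma$ is then an equilibrium of the EUT game.
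\item These prices remain aligned under any weighting functions with $\pi_i(t)\le t$.
\item If the players share $a$ and $\pi$, and $\pi(t)+\pi(1-t)\le1$ for all $t$, then every common price is aligned.
\end{enumerate}
\end{lem}
\begin{proof}
For (a), note that $\xi_i^\pm=\overline\xi$, and that $\overline J_i$ is concave in $d_i$ with derivative $\overline\xi-p_i-\alpha_iS$. For the rest, put $\tau_k=q_k+\dots+q_M$. Summation by parts gives
$$\xi_i^+=\xi_1+\sum_{k\ge2}(\xi_k-\xi_{k-1})\pi_i(\tau_k),\qquad \xi_i^-=\xi_1+\sum_{k\ge2}(\xi_k-\xi_{k-1})\big(1-\pi_i(1-\tau_k)\big).$$
In (b) this yields $\xi_i^+\le\overline\xi\le\xi_i^-$. In (c) it yields $\xi_i^+\le\xi_i^-$, and \eqref{eq:aligned} is the same condition for all players.
\end{proof}

The inequality in (c) is the weak form of the subcertainty property of \cite{KT79}.

Changing the signs of $\dd$, $\xi$ and $\p$, with $\alpha_i$ and $w_i$ fixed, leaves \eqref{eq:outcome} unchanged. It exchanges the roles of $q_i^+$ and $q_i^-$, and turns $\sigma$ into $-\sigma$. In proofs about aligned prices we may therefore assume $\sigma\ge0$.

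\section{The PT Game: Uniqueness and Multiplicity of Equilibria}

Fix a player, drop her index, and put $X=\xi-p$. When $Z=W+tX$ is positive in every state, define
$$m(W,t)=\frac{\E_{q^+}[v'(Z)X]}{\E_{q^+}[v'(Z)]}=\E_Q[X].$$
Here $Q$ is the distribution proportional to $q^+v'(Z)$, which is the tilted distribution used in \cite{KLB25}. Differentiation gives
\begin{align}\label{eq:derivs}
m_W=-\E_Q[A(Z)(X-m)],\qquad m_t=-\E_Q[A(Z)X(X-m)].
\end{align}
For $t>0$, the factor $v'(Z)$ is strictly decreasing in $X$. Hence
\begin{align}\label{eq:tilt}
m(W,t)<\E_{q^+}[X]=\xi^+-p\qquad(t>0).
\end{align}
Similarly, if $v$ is DARA and $t\ge0$, then $A(Z)$ is nonincreasing in $X$, and so $m_W\ge0$.

At a profile in $\cH$ with $d_i\ge0$,
\begin{align}\label{eq:foc}
\frac{\partial\widetilde J_i}{\partial d_i}=\E_{q_i^+}[v_i'(J_i)]\,\big(m_i(W_i(S),d_i)-\alpha_iS\big),
\end{align}
where the derivative is taken from the right if $d_i=0$. We will often use the following elementary fact.

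\medskip
\noindent\textit{Crossing principle.} If $f$ is $C^1$ on $[s_0,s_1]$, $f(s_0)\le0$, and $f'<0$ at every zero of $f$, then $f<0$ on $(s_0,s_1]$.
\medskip

We first locate the equilibria.

\begin{lem}\label{lem:sign}
Let the prices be aligned, let $\dd\in\cD\cap\cH$, and let $d_i$ be a best reply to $\dd_{-i}$. Then $d_i>0$ implies $S<\sigma$, and $d_i<0$ implies $S>\sigma$. Consequently, every equilibrium in $\cH$ lies in $\cT$. If all $v_i$ are differentiable and strictly concave on $\R$, these statements hold without the restriction to $\cH$.
\end{lem}
\begin{proof}
If $d_i>0$, the player is able to decrease $d_i$. By \eqref{eq:foc}, \eqref{eq:tilt} and \eqref{eq:aligned},
$$\alpha_iS\le m_i(W_i(S),d_i)<\xi_i^+-p_i\le\alpha_i\sigma.$$
The case $d_i<0$ follows by changing signs. At an equilibrium $\dd\ne0$, all nonzero coordinates therefore have the sign of $\sigma-S$, and so does their sum $S$. Thus $S$ lies strictly between $0$ and $\sigma$, and $\dd\in\cT$. The argument uses only that $v_i'$ is positive and strictly decreasing, which gives the last claim.
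\end{proof}

The next lemma is the key estimate. It bounds the wealth effect $m_W$ in terms of the exposure effect $m_t$, uniformly over the distribution of $\xi$.

\begin{lem}\label{lem:key}
Let $v$ be IRRA with index $\rho$. Suppose that $W>0$, $t\ge0$, $W+tX>0$ and $m=m(W,t)\ge0$. Then
$$m_t<0\qquad\text{and}\qquad \rho\,m_t\le m\,m_W .$$
\end{lem}
\begin{proof}
If $t=0$, then $m_W=0$ and $m_t=-A(W)\mathrm{Var}_Q(X)<0$. Now let $t>0$, and put $\mu=\E_Q[Z]=W+tm\ge W$.

Let $g(z)=(z-W)A(z)$, the partial risk aversion of \cite{MH70}. By \eqref{eq:derivs},
$$-t^2m_t=\E_Q\big[(g(Z)-g(\mu))(Z-\mu)\big].$$
The function $g$ is negative on $(0,W)$. On $[W,\infty)$ it equals $R(z)(1-W/z)$, which increases strictly from $0$. So $g(z)-g(\mu)$ has the strict sign of $z-\mu$. Since $Z$ is not constant, $m_t<0$.

Next put $c=\mu-(1-\rho)W\in[0,\mu]$ and $h=\rho R-cA$. By \eqref{eq:derivs},
\begin{align*}
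t^2(m\,m_W-\rho\,m_t)&=\E_Q\big[A(Z)\big(\rho(Z-W)-(\mu-W)\big)(Z-\mu)\big]\\
&=\E_Q\big[(h(Z)-h(\mu))(Z-\mu)\big].
\end{align*}
Let $0<z<u$ with $u\ge\mu$. Then $0\le c\le u$, so \eqref{eq:index} and IRRA give
$$c\,(A(u)-A(z))\le\big[u(A(u)-A(z))\big]_+\le\rho\,(R(u)-R(z)).$$
That is, $h(z)\le h(u)$. Take $(z,u)=(Z,\mu)$ when $Z<\mu$, and $(z,u)=(\mu,Z)$ when $Z>\mu$. The last expectation then has a nonnegative integrand.
\end{proof}

\subsection*{Existence and Uniqueness}

\begin{thm}\label{thm:main}
Let the prices be aligned, let every $v_i$ be IRRA, and suppose that
\begin{align}\label{eq:sum}
\sum_{i=1}^N\rho(v_i)\le1 .
\end{align}
Then the PT game has at most one equilibrium in $\cH$. It has exactly one equilibrium in $\cD$ if, in addition, one of the following holds:
\begin{enumerate}[(i)]
\item $\cD$ is compact and $\cD\subset\cH$;
\item every $v_i$ is differentiable and strictly concave on $\R$, and $\cT\cap\cD\subset\cH$.
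\end{enumerate}
\end{thm}
\begin{proof}
Assume $\sigma\ge0$, and write $\rho_i=\rho(v_i)$. Suppose that $\dd\neq\hat\dd$ are equilibria in $\cH$, with sums $S\le\hat S$. Both are nonnegative by Lemma~\ref{lem:sign}. The set $P=\{i:\hat d_i>d_i\}$ is nonempty, and by \eqref{eq:sum},
$$\sum_{i\in P}(\hat d_i-d_i)\ge\hat S-S\ge\sum_{i\in P}\rho_i(\hat S-S).$$
So some player $i$ satisfies
$$\hat d_i>d_i\qquad\text{and}\qquad \hat d_i\ge e:=d_i+\rho_i(\hat S-S).$$
She is able to increase her strategy at $\dd$ and to decrease it at $\hat\dd$. Writing $m=m_i$, we get from \eqref{eq:foc} that
\begin{align}\label{eq:two}
m(W_i(S),d_i)\le\alpha_iS,\qquad m(W_i(\hat S),\hat d_i)\ge\alpha_i\hat S .
\end{align}

Let $s\in[S,\hat S]$ and $t\in[0,\hat d_i]$. Then $W_i(s)\ge W_i(\hat S)>0$. Moreover, $W_i(\hat S)+t(\xi-p_i)$ is positive, because it is affine in $t$ and positive at $t=0$ and at $t=\hat d_i$. Lemma~\ref{lem:key} thus applies at $(W_i(s),t)$ whenever $m\ge0$ there.

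We first raise the aggregate from $S$ to $\hat S$, and give player $i$ the share $\rho_i$ of the increase. Let
$$f(s)=m\big(W_i(s),\,d_i+\rho_i(s-S)\big)-\alpha_is,\qquad s\in[S,\hat S].$$
By \eqref{eq:two}, $f(S)\le0$. At a zero of $f$ we have $m=\alpha_is\ge0$ and $W_i'(s)=-m$. At such a point,
$$f'(s)=\rho_i\,m_t-m\,m_W-\alpha_i\le-\alpha_i<0 .$$
By the crossing principle, $f(\hat S)\le0$, with strict inequality if $\hat S>S$.

We now hold the aggregate fixed and raise her strategy to $\hat d_i$. Let
$$\chi(t)=m(W_i(\hat S),t)-\alpha_i\hat S,\qquad t\in[e,\hat d_i].$$
Then $\chi(e)=f(\hat S)\le0$, and $\chi'=m_t<0$ at every zero of $\chi$. If $e<\hat d_i$, the crossing principle gives $\chi(\hat d_i)<0$. If $e=\hat d_i$, then $\hat S>S$ because $\hat d_i>d_i$, and so $\chi(\hat d_i)=f(\hat S)<0$. Both cases contradict \eqref{eq:two}. This proves the first claim.

Under (i) or (ii), $\widetilde J_i$ is continuous on $\cD$. It is concave in $d_i$ on each side of $0$, since $J_i$ is concave in $d_i$ and $v_i$ is concave and increasing on the relevant range. At $d_i=0$, its right and left derivatives are $v_i'(W_i(S))(\xi_i^\pm-p_i-\alpha_iS)$. Since $\xi_i^+\le\xi_i^-$, it is concave on all of $\cD_i$. A game with compact convex strategy sets and continuous utilities, each concave in the player's own strategy, has an equilibrium \cite[Theorem 1]{R65}. This settles (i).

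Under (ii), add the constraints $|d_i|\le|\sigma|+1$. The truncated game has an equilibrium, which lies in $\cT$ by Lemma~\ref{lem:sign}. The added constraints are slack there, so by concavity it is an equilibrium of the original game. By the same lemma, every equilibrium of the original game lies in $\cT\cap\cD\subset\cH$.
\end{proof}

The exponential equilibrium of \cite{KLB25} has equal deviations. Under DARA, the deviations are ordered by wealth.

\begin{cor}\label{cor:order}
Let the prices be aligned, and let $\dd\in\cH$ be an equilibrium. Suppose that players $i$ and $j$ share $\alpha$, $p$, $\pi$, the interval $\cD_i=\cD_j$, and a value function that is DARA and IRRA. If $w_i\le w_j$, then $|d_i|\le|d_j|$.
\end{cor}
\begin{proof}
Assume $\sigma\ge0$, so that $\dd\ge0$, and suppose that $d_i>d_j$. By $m_W\ge0$ and \eqref{eq:foc},
$$m(W_i(S),d_j)\le m(W_j(S),d_j)\le\alpha S.$$
Lemma~\ref{lem:key} and the crossing principle give $m(W_i(S),d_i)<\alpha S$. Player $i$ would then gain by decreasing $d_i$.
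\end{proof}

To recover \cite[Theorem 5]{KLB25}, let $v_i(z)=1-e^{-\lambda z}$ on $\R$. Changing $w_i$ then transforms $\widetilde J_i$ by an increasing affine map. We may therefore take all $w_i$ equal, and so large that $\cT\subset\cH$. Theorem~\ref{thm:main}(ii) gives uniqueness, and for unconstrained symmetric players Corollary~\ref{cor:order} gives equal deviations.

\subsection*{Creation of Multiple Equilibria}

We now show that the assumptions on the value functions cannot be relaxed.

\begin{thm}\label{thm:sharp}
Let $N\ge2$ and let $v$ be a value function. In each case below there is an unweighted $N$-player game, with aligned prices and compact $\cD\subset\cH$, that has more than one equilibrium.
\begin{enumerate}[(a)]
\item $v$ is not IRRA, and all players use $v$. The game then has at least $\binom{N}{\lfloor N/2\rfloor}$ equilibria.
\item $v$ is IRRA, $N\rho(v)>1$, and all players use $v_\lambda$, for any sufficiently large $\lambda$.
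\item $v$ is IRRA, $(N-1)\rho(v)>1$, and all players use $v$.
\end{enumerate}
In (a) and (b) the players are identical, $\xi_1<p<\xi_M$, and the equilibria constructed are interior.
\end{thm}
\begin{proof}
We choose the tilted distribution first and derive the game from it. Take $W>0$, and let $Q$ be the law of a positive, nonconstant, finitely supported variable $Z$. Put $X=Z-W$ and $\xi=p+X$, with $p$ arbitrary, and let $q$ be proportional to $Q/v'(Z)$. The tilted distribution at $(W,1)$ is then $Q$. Also $W+tX>0$ for all $t\in[0,1]$. Write $\bar m=m(W,1)=\E_Q[Z]-W$ and
$$\Gamma_n=(m_t-n\,m\,m_W)(W,1)=-\E_Q[A(Z)(X-n\bar m)(X-\bar m)].$$
If $Q$ gives mass $\theta$ to $z$ and mass $1-\theta$ to $u>z$, then
\begin{align}\label{eq:gamma}
\Gamma_n=\theta(1-\theta)(u-z)\Big[(W+n\bar m)\big(A(u)-A(z)\big)-\big(R(u)-R(z)\big)\Big].
\end{align}

Put $n=0$ in case (a), $n=N$ in case (b), and $n=N-1$ in case (c). In each case the hypothesis provides $0<z<u$ with
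$$nu\,(A(u)-A(z))>R(u)-R(z).$$
As $W,\theta\to0$, we have $W+n\bar m\to nu$. So for small $W$ and $\theta$, both $\Gamma_n>0$ and $\bar m>0$. Moving a small mass of $Q$ to the point $W/2$ preserves these two inequalities and makes $X$ take both signs. We fix this $W$ and this $Q$. In the games below $\cD\subset\cH$, so the utilities are concave in the players' own strategies, and first order conditions are sufficient.

\emph{Case (a).} By \eqref{eq:derivs}, $m_t<0$ wherever $m=0$. Since $\bar m>0$, the crossing principle shows that $m(W,\cdot)>0$ on $[0,1]$. We have $m(W,0)>m(W,1)$ by \eqref{eq:tilt}, and $m_t(W,1)=\Gamma_0>0$. Hence $m(W,\cdot)$ attains its minimum over $[0,1]$ at an interior point $t_0$. For every small $\delta>0$, there are then $t_1\ne t_2$ in $(t_0-\delta,t_0+\delta)$ with
$$m(W,t_1)=m(W,t_2)=:c>0 .$$
Let $k=\lfloor N/2\rfloor$ and $S^*=kt_1+(N-k)t_2$. Give every player
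$$\alpha=c/S^*,\qquad w=W+\alpha (S^*)^2/2,\qquad \cD_i=[-\delta,t_0+\delta].$$
On $\cD$ the riskless parts are at least $W-O(\delta)$, so $\cD\subset\cH$ for small $\delta$. By \eqref{eq:foc}, every profile with $k$ coordinates equal to $t_1$ and the rest equal to $t_2$ is an equilibrium.

\emph{Cases (b) and (c).} For a number $T\ge0$, give the first $n$ players the parameters
\begin{align}\label{eq:param}
\alpha=\frac{\bar m}{n+T},\qquad w=W+\frac\alpha2(n+T)^2,
\end{align}
and the intervals $[-\delta,1+\delta]$. Suppose that they all play $t$, and that the aggregate is $nt+T$. Their first order condition is then $\psi(t)=0$, where
$$\psi(t)=m\Big(w-\frac\alpha2(nt+T)^2,\,t\Big)-\alpha(nt+T).$$
Direct computation gives
\begin{align}\label{eq:psi}
\psi(1)=0,\qquad\psi'(1)=\Gamma_n-\frac{n\bar m}{n+T}.
\end{align}
By \eqref{eq:tilt}, $\psi(0)>\bar m-\alpha T>0$. So if $\psi'(1)>0$, then $\psi$ has a second zero in $(0,1)$. When $0\le S\le n+T$, the riskless parts of these players are at least $W$. Their gain conditions therefore hold on the strategy sets below if $\delta$ is small.

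In case (b) take $T=0$. Replace $v$ by $v_\lambda$, keeping $W$ and $Q$ and redefining $q$ accordingly. This multiplies $\Gamma_N$ by $\lambda$ and leaves $\bar m$ unchanged. Hence $\psi'(1)>0$ for all large $\lambda$, and the two zeros of $\psi$ give two equilibria.

In case (c) take $T$ so large that $\psi'(1)>0$. Put $\sigma=\E_q[X]/\alpha$. By \eqref{eq:tilt}, $\sigma>n+T$, so we may assume that $n(1+\delta)+T<\sigma$. Give the last player $\cD_N=[0,T]$ and $p_N=\overline\xi-\alpha_N\sigma$. The prices are then aligned. For large $\alpha_N$,
$$\frac{\partial J_N}{\partial d_N}=\xi-\overline\xi+\alpha_N(\sigma-S)>0$$
on $\cD$, in every state. For large $w_N$ we also have $\cD\subset\cH$. The last player thus always plays $T$, and the two zeros of $\psi$ again give two equilibria.
\end{proof}

\begin{cor}\label{cor:char}
\begin{enumerate}[(a)]
\item A value function $v$, shared by all players, gives a unique equilibrium for every $N$ and every game with aligned prices and compact $\cD\subset\cH$ if and only if it is DARA and IRRA.
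\item For fixed $N\ge2$, every $v_\lambda$, $\lambda>0$, gives a unique equilibrium in all such $N$-player games if and only if $v$ is IRRA and $\rho(v)\le1/N$.
\item Fix $N\ge2$, and let $v$ be $C^2$ with $v'>0>v''$ on all of $\R$. Every unweighted game of $N$ identical players who use $v$ and have $\cD_i=\R$ has a unique equilibrium if and only if $v$ is an increasing affine function of $1-e^{-\lambda z}$ for some $\lambda>0$.
\end{enumerate}
\end{cor}
\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:main} and~\ref{thm:sharp}. Sufficiency in (c) was shown after Corollary~\ref{cor:order}.

For necessity in (c), suppose that $A$ is not constant on $\R$. Replacing $v$ by $v(\cdot-\ell)$ amounts to shifting $w$, so we may work with any such translate. By concavity, any solution of the first order conditions is an equilibrium of the unconstrained game.

If $A(u)<A(z)$ for some $z<u$, then $(u+\ell)A(u)<(z+\ell)A(z)$ for large $\ell$. The translate is then not IRRA, and Theorem~\ref{thm:sharp}(a) applies.

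Otherwise $A$ is nondecreasing and not constant. We can then choose $z<u$ so far apart that $C=(u-z)(A(u)-A(z))/4>1$. Apply the construction \eqref{eq:param} to the translate, with atoms $z+\ell$ and $u+\ell$, and with $\theta=1/2$, $W=1$, $n=N$, $T=0$. As $\ell\to\infty$ we have $\bar m=\ell+O(1)$, and \eqref{eq:gamma} and \eqref{eq:psi} give
$$\psi'(1)=\big((N-1)C-1\big)\ell+O(1).$$
This is positive for large $\ell$, so $\psi$ has two zeros.
\end{proof}

Part (c) shows that the theorem of \cite{KLB25} cannot be extended to other such value functions without some restriction like the one to $\cH$. Alignment cannot simply be dropped either.

\begin{prop}\label{prop:prices}
Consider unweighted games with arbitrary prices.
\begin{enumerate}[(a)]
\item If each player's absolute risk aversion is constant on gains, there is at most one equilibrium in $\cH$.
\item Let $N\ge3$, and let $v$ be a value function that is finite and concave on $\R$, with $A$ not constant on gains. Then some game in which all $N$ players use $v$ has two equilibria in $\cH$.
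\end{enumerate}
\end{prop}
\begin{proof}
(a) Here $m_i(t)=\E_q[Xe^{-A_itX}]/\E_q[e^{-A_itX}]$ does not depend on $W$, and \eqref{eq:foc} holds for both signs of $d_i$. As observed in \cite{KLB25}, $m_i$ is strictly decreasing, since its derivative is $-A_i\mathrm{Var}_Q(X)$. Given two equilibria with $S\le\hat S$, choose $i$ with $d_i<\hat d_i$. Then $m_i(d_i)\le\alpha_iS\le\alpha_i\hat S\le m_i(\hat d_i)$, which is impossible.

(b) Let $n=N-1\ge2$. In the construction leading to \eqref{eq:gamma}, take $0<z<u$ with $A(z)\ne A(u)$, $\theta=1/2$, and $W>u$ large. Then $X<0$, and so $m<0$. The last player receives $\cD_N=[T,0]$, with $T<-n$. Once the other players are specified, we take $p_N$ so large that she always plays $T$, and then $w_N$ so large that her gain conditions hold.

If $A(u)>A(z)$, then $\Gamma_0>0$ for large $W$. As in the proof of Theorem~\ref{thm:sharp}(a), $m(W,\cdot)$ has an interior minimum on $[0,1]$. So there are $t_1\neq t_2$ in $(0,1)$ with $m(W,t_1)=m(W,t_2)=c<0$. Put $S^*=t_1+(n-1)t_2+T<0$. Give the first $n$ players $\alpha=c/S^*>0$, $w=W+\alpha(S^*)^2/2$ and $\cD_i=[0,1]$. We obtain an equilibrium in $\cH$ by letting any one of them play $t_1$ and the others $t_2$.

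If $A(u)<A(z)$, then $\Gamma_n>0$ for large $W$, because $W+n\bar m=n(z+u)/2-(n-1)W\to-\infty$. Use \eqref{eq:param}, which again gives $\alpha>0$. For large $|T|$, \eqref{eq:psi} gives $\psi(1)=0<\psi'(1)$. Take $\cD_i=[0,1+\delta]$ with $\delta$ small, so that $\psi(1+\delta)>0$. The first $n$ players can then all play $1$, or all play $1+\delta$. By concavity both profiles are equilibria, and both lie in $\cH$.
\end{proof}

\subsection*{Convergence to Equilibrium}

We consider Algorithm~1 of \cite{KLB25}, with a projection and a constant step. Players $1,\dots,N$ take turns cyclically, and the player who moves sets
\begin{align}\label{eq:alg}
d_i\leftarrow\mathrm{proj}_{\cD_i}\Big[d_i+\epsilon\,\frac{\partial\widetilde J_i}{\partial d_i}(\dd)\Big].
\end{align}
The proof uses two Lyapunov functions. The first draws the play to $\cT$. The second works on $\cT$, and follows the construction of potentials for games of strategic substitutes in \cite{DHZ06,J10}.

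\begin{thm}\label{thm:conv}
Consider an unweighted game with aligned prices and compact $\cD\subset\cH$, in which every $v_i$ is DARA and IRRA. Let $L$ bound $|\partial^2\widetilde J_i/\partial d_i^2|$ on $\cD$ for all $i$, and let $0<\epsilon\le1/L$. Then \eqref{eq:alg} converges to the unique equilibrium from every initial point of $\cD$.
\end{thm}
\begin{proof}
Assume $\sigma\ge0$, and let $\dd^*$ be the equilibrium given by Theorem~\ref{thm:main}. Each $\widetilde J_i$ is strictly concave in $d_i$, so the mover has a unique best reply $\beta_i$. Since $\epsilon\le1/L$, the update is a nondecreasing function of $d_i$, and its only fixed point is $\beta_i$. It therefore moves any $d_i\ne\beta_i$ strictly towards $\beta_i$, without passing it.

Let $F$ be the continuous map given by one full round, and let $\Omega$ be the set of limit points of an orbit of $F$. This set is nonempty and compact, and $F(\Omega)=\Omega$.

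\emph{Step 1: $\Omega\subset\cT$.} Define
$$V(\dd)=\sum_j[-d_j]_++[S-\sigma]_+,$$
which vanishes exactly on $\cT$. For the mover $i$, put $e_i=\sigma-\sum_{j\ne i}d_j$, and let $I_i$ be the closed segment between $0$ and $e_i$. As a function of $d_i$, $V$ is a constant plus the distance from $d_i$ to $I_i$. By Lemma~\ref{lem:sign}, either $\beta_i=0$ or $\beta_i$ lies strictly between $0$ and $e_i$. So $V$ never increases. It decreases strictly if $d_i\notin I_i$, that is, if $d_i(S-\sigma)>0$.

It follows that $V$ is constant on $\Omega$, and along the play started at any point of $\Omega$. Suppose that this constant is positive. Along such a play, every mover has $d_i\in I_i$. If $S=\sigma$ at all times, then nobody moves, and we have an equilibrium outside $\cT$. This contradicts Lemma~\ref{lem:sign}, so $S\ne\sigma$ at some time.

Whenever $S\ne\sigma$, both $d_i$ and $\beta_i$ lie in $I_i\setminus\{e_i\}$. The update then preserves the sign of $S-\sigma=d_i-e_i$, so this sign never changes again. If it is positive, some player has $d_i>0$. If it is negative, some player has $d_i<0$, because $V>0$. At that player's next turn $d_i(S-\sigma)>0$, which is a contradiction.

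\emph{Step 2: $\Omega=\{\dd^*\}$.} Let $\bar d_i=\max\cD_i$ and $\bar S=\sum_i\bar d_i$. For $t\in[0,\bar d_i]$ and $s\in\R$, put
$$\varphi_i(t,s)=m_i\big(W_i(\mathrm{proj}_{[0,\bar S]}[s]),t\big)-\alpha_is .$$
This is well defined because $(\bar d_1,\dots,\bar d_N)\in\cH$. The first term is continuous and bounded, and by DARA it is nonincreasing in $s$. So $\varphi_i(t,\cdot)$ has a unique zero $\gamma_i(t)$, which is continuous in $t$. On $\cT\cap\cD$, define
$$\Phi(\dd)=\sum_{i=1}^N\int_0^{d_i}\gamma_i(t)\,dt-\frac{S^2}{2}.$$
Its partial derivative $\gamma_i(d_i)-S$ has the sign of $\varphi_i(d_i,S)$, and hence of $\partial\widetilde J_i/\partial d_i$. Updates preserve $\cT\cap\cD$, since $V$ does not increase, and they never pass the best reply. Therefore $\Phi$ increases strictly whenever a player moves. In particular, every maximizer of $\Phi$ on $\cT\cap\cD$ is an equilibrium, so $\dd^*$ is the only maximizer.

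Let $\dd$ minimize $\Phi$ on $\Omega$, and write $\dd=F(\dd')$ with $\dd'\in\Omega$. Then $\Phi(\dd)\le\Phi(\dd')$, so nobody moves in this round, and $\dd=\dd'=\dd^*$. The minimum of $\Phi$ on $\Omega$ thus equals its maximum on $\cT\cap\cD$, and $\Omega=\{\dd^*\}$. The iterates within a round converge to $\dd^*$ as well, by continuity.
\end{proof}

\section{Consequences for Market Equilibria}

In the electricity market of \cite{KLB25}, consumer $i$ buys $x_i$ in advance at a common tariff $p$. She settles the difference from her demand $y_i$ at the random rate $\xi$. Let the consumers share $a$ and a weighting function with $\pi(t)+\pi(1-t)\le1$. By Lemma~\ref{lem:aligned}(c), every tariff is aligned. Suppose that purchases are limited to $|x_i-y_i|\le r$, and that
\begin{align}\label{eq:budget}
b_i>py_i+ar^2+r\max_k|\xi_k-p|\qquad\text{for all }i.
\end{align}
Then $\cD\subset\cH$.

\medskip
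\noindent\textbf{Case 1.} Let each consumer value gains by an exponential, logarithmic or power function, as in Example~\ref{ex:index}. The functions may differ across consumers. The market then has exactly one equilibrium, whatever the number of consumers. In the unweighted game, gradient play \eqref{eq:alg} with a small step finds it.

The uniqueness statement covers the calibration of \cite{TK92}, in which $v(z)=z^{0.88}$ and $\pi(t)=t^\kappa/(t^\kappa+(1-t)^\kappa)^{1/\kappa}$ with $\kappa=0.61$. Indeed,
$$\pi(t)+\pi(1-t)=\big(t^\kappa+(1-t)^\kappa\big)^{1-1/\kappa}\le1 .$$
The multiple equilibria plotted in \cite{KLB25} for a logarithmic--linear function are consistent with this, because they lie outside $\cH$. There $W_1(S)=10-7p-S^2/8$. This is negative for all $p\ge2$, and also at the plotted equilibria for $p=1$, where $S>50$.

\medskip
\noindent\textbf{Case 2.} Let all consumers use \eqref{eq:family}, which perturbs the exponential function by the parameter $\eta$. If $N\eta\le1$, the equilibrium is unique for every $\lambda$ under \eqref{eq:budget}. If $N\eta>1$ and $\lambda$ is large, Theorem~\ref{thm:sharp}(b) gives a market of identical consumers with two equilibria in the gain region. Thus an arbitrarily small relative increase of absolute risk aversion with wealth can destroy uniqueness in a large enough community.

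\section{Conclusion}

At aligned prices, uniqueness in the gain region holds under nondecreasing relative risk aversion and the condition $\sum_i\rho(v_i)\le1$. The first assumption is necessary, and the constant in the second is optimal. Arrow's hypotheses are exactly what a value function needs in order to work for every population size, while the exponential function is singled out once the restriction to gains is removed.

Some questions remain. For one fixed IRRA value function with $\rho(v)>0$, our results leave undecided the single population size $N$ with $(N-1)\rho(v)\le1<N\rho(v)$. We have not treated convergence for positive indices or under probability weighting. Nor have we described the equilibria whose outcomes reach the convex part of an S-shaped value function.

\end{document}
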